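# Least Favorable Covariance Matrices for the Ridge-Type AIC in Multivariate Regression for Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ridge-type AIC of Srivastava and Kubokawa is not affine invariant, so its probability of retaining redundant regressors depends on the error covariance matrix. We ask which covariance matrix is the worst. The errors are normal, the number of regressors is fixed, and the ratio of dimension to sample size tends to $c\in(0,1)$.

We give a necessary and sufficient condition on the covariance matrix for the overfitting probability to vanish. For nested candidates, and for all subsets with orthogonal redundant regressors, we find the exact limit of its supremum, which is always positive. The least favorable matrix is nearly of rank one, and its form changes at $c=1-1/\sqrt3$.

For these candidate families and the same penalty, we also obtain a sharp lower bound for every scale equivariant covariance estimator that is computed from the candidate's residual matrix and stays continuous and nonsingular down to rank one. The ridge-type AIC attains this bound exactly when $c\le 1-1/\sqrt3$. Two modifications of the ridge remove overfitting uniformly over all covariance matrices.

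*Key words and phrases:* Akaike information criterion, consistency, large dimension, least favorable covariance, minimaxity, ridge-type estimator, selection of variables.

## 1 Introduction

Let an $n\times p$ response matrix follow the model

$$\text{Full Model:}\qquad Y=\widetilde X\beta+E,\tag{1}$$

where $\widetilde X$ is a known $n\times K$ matrix of rank $K$, and the rows of $E$ are independent $\mathcal N_p(0,\Sigma)$ with $\Sigma>0$. A candidate model is a set $j\subset j_F=\{1,\dots,K\}$ of $k_j$ regressors. Write $\Pi_j$ for the projection onto their span and $S_j=Y'(I-\Pi_j)Y$ for the residual matrix.

The true model $j_*$ indexes the nonzero rows of $\beta$. It has $k_*$ elements, which leaves $d=K-k_*$ redundant regressors. The family $\mathcal J$ of candidates contains $j_*$ and at least one proper superset of $j_*$.

Srivastava and Kubokawa (2010) estimate $\Sigma$ in model $j$ by $(S_j+\hat\lambda_jI)/n$, where $\hat\lambda_j=a\operatorname{tr}S_j$. In their notation $a=c_n/(np)$, and their working choice is $a=p^{-2}$. Apart from a constant, their criterion $AIC_\lambda$ is

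$$n\log|S_j+\hat\lambda_jI|+n\kappa_{k_j}\hat\lambda_j\operatorname{tr}(S_j+\hat\lambda_jI)^{-1}+\operatorname{pen}(k_j),\tag{2}$$

where

$$\kappa_k=\frac{n^2-k^2}{(n-p)^2}-2,\qquad \operatorname{pen}(k)=\frac{np(p+1+2k)}{n-k-p-1}.\tag{3}$$

This is their formula (16) as printed; we do not use its derivation. Putting $a=0$ gives the corrected criterion $AIC_0$.

For any criterion $IC$, define the *overfitting probability*

$$\alpha_n(\Sigma)=P\{IC(j)\le IC(j_*)\text{ for some }j\in\mathcal J,\ j\supsetneq j_*\}.$$

For the criteria studied here it is free of $\beta$. For $AIC_0$ it is also free of $\Sigma$, and it tends to zero when $p/n\to c\in(0,1)$; see Fujikoshi, Sakurai and Yanagihara (2014) and Yanagihara, Wakaki and Fujikoshi (2015). This contrasts with fixed dimension, where AIC overfits with a probability given by the random walk formula of Shibata (1976) and Woodroofe (1982).

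Bai, Fujikoshi and Hu (2018) extended the consistency theory of invariant criteria to nonnormal errors and to $K$ proportional to $n$. Mori and Suzuki (2018) proved consistency with a ridge on the regression coefficients. Li, Aue and Paul (2020) studied tests of linear hypotheses built on one regularized residual matrix. These results do not cover (2), in which the covariance ridge is recomputed for every candidate.

Srivastava and Kubokawa recommend $AIC_\lambda$ on the evidence of simulations with one covariance structure. We ask how large $\sup_\Sigma\alpha_n(\Sigma)$ is, where the supremum is approached, and whether another stabilized covariance estimator would do better. To our knowledge these questions have not been considered. A precursor is the conservative test of Geisser and Greenhouse (1958), which refers a ratio of traces to its distribution under a covariance matrix of rank one.

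The mechanism is as follows. A redundant regressor changes $\log\hat\lambda_j$ by only $O_p(1/n)$. This change can, however, be repeated in order $p$ eigenvalues of the estimator, and it is then as large as the penalty. If $\Sigma$ has a dominant factor, the change remains random in the limit, and Shibata's random walk returns.

Section 2 states the results and Section 3 proves them. Section 4 evaluates the formulas, and Section 5 contains concluding remarks. An inequality for weighted sums of chi-square variables is given in the Appendix.

## 2 Overfitting of ridge-type selection procedures

### 2.1 Consistency of the ridge-type AIC

We embed $AIC_\lambda$ in a larger family. Let $\operatorname{tr}_rS$ be the $r$-th elementary symmetric function of the eigenvalues of $S$. Denote by $IC_r$ the criterion (2) with

$$\hat\lambda_j=a(\operatorname{tr}_rS_j)^{1/r}.\tag{4}$$

The population counterpart of (4) is $\mu=a(\operatorname{tr}_r\Sigma)^{1/r}$. Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\Sigma$, which may vary with $n$ without restriction. We use two conditions.

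**(A1)** $K$, $j_*$ and $\mathcal J$ are fixed, and $p/n\to c\in(0,1)$.

**(A2)** $a=a_n$ is any positive sequence, and $\kappa_k$ is either given by (3) or equal to a constant in $[-1,1]$.

Thus $AIC_\lambda$ is $IC_1$ with (3). Put

$$b=\lim\frac{\operatorname{pen}(k+1)-\operatorname{pen}(k)}n=\frac{c(2-c)}{(1-c)^2},\qquad t_0=\frac bc>2,\qquad\kappa=\lim\kappa_k .$$

Under (3) we have $\kappa=b-1$.

**Theorem 2.1** *Assume* (A1) *and* (A2).

(i) *For $IC_1$, the overfitting probability tends to zero if and only if*

$$\frac{\sigma_1}{\operatorname{tr}\Sigma}\cdot\frac1p\sum_{i=1}^p\frac{\mu}{\sigma_i+\mu}\longrightarrow0.\tag{5}$$

(ii) *Let $r=o(n)$, and suppose that*

$$n^{-1}\operatorname{tr}[(\Sigma+\mu I)^{-1}\beta'\widetilde X'(I-\Pi_j)\widetilde X\beta]\to\infty\quad\text{for all }j\in\mathcal J,\ j\not\supset j_*.\tag{6}$$

*Then $j_*$ is the unique minimizer of $IC_r$ with probability $1-\alpha_n(\Sigma)+o(1)$.*

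Overfitting therefore requires both a dominant factor and a positive fraction of eigenvalues of the order of the ridge or smaller.

For $a=p^{-2}$, condition (5) holds whenever $\operatorname{tr}\Sigma/p$ and $1/\sigma_p$ are bounded. It fails for an equicorrelation matrix with correlation $1-O(1/p)$, although this matrix has $\operatorname{tr}\Sigma/p=1$ and so meets the assumption of Srivastava and Kubokawa. If the ridge is a fixed fraction of the average eigenvalue, (5) fails for equicorrelation with any fixed positive correlation.

### 2.2 The least favorable covariance matrix

We treat two families of candidates.

**(N)** $\mathcal J$ consists of the nested models $\{1,\dots,k\}$, $k\le K$. The design is arbitrary.

**(O)** $\mathcal J$ consists of all subsets, and the $d$ redundant columns of $(I-\Pi_{j_*})\widetilde X$ are mutually orthogonal.

Put $F_s=P(\chi^2_{rs}\le rst)$, $q_0=1$ and $q_m=m^{-1}\sum_{s=1}^mF_sq_{m-s}$. Define

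$$\Psi_r(t)=1-q_d\quad\text{under (N)},\qquad\Psi_r(t)=1-F_1^d\quad\text{under (O)}.\tag{7}$$

For $t>0$ this function is positive, continuous and strictly decreasing. Finally, let

$$\bar y(x)=\frac{x(c-x)(1-x)}{c-x^2},\qquad t_*=\min_{0\le x<c}\frac{b+\log(1-x)+\kappa\bar y(x)/(1-x)}{c-x+\kappa\bar y(x)},\tag{8}$$

and let $x_*$ be a minimizer.

**Theorem 2.2** *Assume* (A1), (A2), *and either* (N) *or* (O), *and let $r$ be fixed. If $\kappa>1$, assume also that $pa\to0$. Then, for $IC_r$,*

$$\lim_{n\to\infty}\ \sup_{\Sigma>0}\alpha_n(\Sigma)=\Psi_r(t_*).\tag{9}$$

*The limit is attained along $\Sigma=\operatorname{diag}(I_r,\sigma I_{p-r})$, with $\sigma$ chosen as follows.*

(i) *If $\kappa\le1$, then $t_*=t_0$, and one may take any $\sigma=o(\min\{a,1/p\})$.*

(ii) *If $\kappa>1$, then $2<t_*<t_0$ and $0<x_*<c$, and one may take $\sigma=ax_*/\{(c-x_*)(1-x_*)\}$.*

*Under* (N), *the result also holds when $k_*$ is fixed, $d\to\infty$ and $d=o(n)$, with $q_d$ replaced by $\exp\{-\sum_{s\ge1}(1-F_s)/s\}$.*

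For $AIC_\lambda$, case (i) is $c\le1-1/\sqrt3\approx0.423$. The condition $pa\to0$ holds for every ridge allowed by Srivastava and Kubokawa. In case (i) the limit does not involve $a$, so no positive ridge is small enough to be harmless for all $\Sigma$. The transition occurs where $l\mapsto\log(l+\lambda)+\kappa\lambda/(l+\lambda)$ ceases to be increasing on $l\geq0$.

### 2.3 A lower bound for stabilized criteria

Call a criterion $n\Phi_n(S_j)+\operatorname{pen}(k_j)$ *stable at rank $r$* if $\Phi_n$ is finite and continuous on the nonnegative definite matrices of rank at least $r$, and

$$\Phi_n(tS)=\Phi_n(S)+p\log t\qquad(t>0).$$

An example is $\Phi_n(S)=\log|\widehat\Sigma(S)|$, where $\widehat\Sigma$ is any scale equivariant estimator that is continuous and positive definite on this set. Any continuous scale invariant correction may be added. Orthogonal invariance is not required.

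**Theorem 2.3** (i) *Let $n>K+p+1$, and let $\mathcal J$ be arbitrary. Put $s_j=e'(I-\Pi_j)e$ with $e\sim\mathcal N_n(0,I)$. Every criterion that is stable at rank one satisfies*

$$\sup_{\Sigma>0}\alpha_n(\Sigma)\ge P\{np\log(s_{j_*}/s_j)>\operatorname{pen}(k_j)-\operatorname{pen}(k_*)\text{ for some }j\in\mathcal J,\ j\supsetneq j_*\}.$$

(ii) *Assume* (A1) *and either* (N) *or* (O), *and let $r$ be fixed. Consider criteria that are stable at rank $r$, with $\Phi_n$ concave if $r\ge2$. Every such sequence satisfies*

$$\liminf_{n\to\infty}\ \sup_{\Sigma>0}\alpha_n(\Sigma)\ge\Psi_r(t_0).$$

*The criterion $IC_r$ with $\kappa_k=0$ belongs to this class and attains the bound, for any sequence $a_n>0$.*

Thus $\Psi_r(t_0)$ is the asymptotic minimax overfitting probability in this class. When $pa\to0$, Theorem 2.2 shows that $AIC_\lambda$ reaches the value $\Psi_1(t_0)$ if and only if $c\le1-1/\sqrt3$.

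### 2.4 Criteria that do not overfit

The bound can be escaped by requiring stability only at a growing rank, or by letting the candidates share one ridge.

**Theorem 2.4** *Assume* (A1) *and* (A2), *with arbitrary $\mathcal J$ and design, and let $r=o(n)$. Then $\sup_{\Sigma>0}\alpha_n(\Sigma)\to0$ for each of the following criteria:*

(i) *$IC_r$ with $r\to\infty$;*

(ii) *$IC_r$ with every $\hat\lambda_j$ replaced by $\hat\lambda_{j_F}$.*

*Under* (6), *both select the true model with probability tending to one.*

## 3 Proofs of the main results

Stochastic order symbols are uniform in $\Sigma$ and $a$, and $r=o(n)$ throughout. Put $N=n-k_*$ and

$$g(S,\lambda)=\log|S+\lambda I|+\kappa_0\lambda\operatorname{tr}(S+\lambda I)^{-1}.$$

We have $\kappa_0\ge-1$ and $\kappa_k-\kappa_0=O(n^{-2})$. Hence $IC_r(j)/n=g(S_j,\hat\lambda_j)+\operatorname{pen}(k_j)/n+O(1/n)$.

A dot denotes differentiation in $\log\lambda$. For $H=\lambda(S+\lambda I)^{-1}$ we have $0\le H\le I$ and $\dot H=H-H^2$, so that

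$$\dot g=\operatorname{tr}[H+\kappa_0(H-H^2)]\ge0,\qquad \dot g=O(p),\qquad\ddot g=O(p).\tag{10}$$

Adding a nonnegative definite matrix of rank $m$ to $S$ changes $H$ by a matrix of rank at most $m$ and norm at most one. It therefore changes $\operatorname{tr}H$, $\operatorname{tr}H^2$ and $\dot g$ by $O(m)$. We call this the *rank bound*.

### 3.1 Three lemmas

Let $L=\operatorname{diag}(l_1,\dots,l_p)$ contain the eigenvalues of $S_{j_*}$ in decreasing order. Write $\hat\lambda=\hat\lambda_{j_*}$ and $\rho_i=\hat\lambda/(l_i+\hat\lambda)$, and define

$$x=\frac1N\sum_i(1-\rho_i),\qquad y=\frac1N\sum_i\rho_i(1-\rho_i),$$

$$A=-\log(1-x)-\frac{\kappa y}{1-x},\qquad B=c-x+\kappa y.$$

For each $r$-subset $T$ of $\{1,\dots,p\}$, put $\omega_T=\prod_{i\in T}l_i/\operatorname{tr}_rL$. Let $w_i=r^{-1}\sum_{T\ni i}\omega_T$. Then

$$0\le w_i\le1/r,\qquad\sum_iw_i=1.\tag{11}$$

Choose an orthonormal basis of the residual space of $j_*$ whose first $d$ vectors lie in the span of $\widetilde X$. In this basis the residuals form an $N\times p$ matrix $E_0$ with independent $\mathcal N_p(0,\Sigma)$ rows.

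For $j\supset j_*$, the projection $\Pi_j-\Pi_{j_*}$ acts on the first $d$ coordinates as a projection $P_j$ of rank $d_j=k_j-k_*$. Under (N) we can take $P_j=\operatorname{diag}(I_{d_j},0)$. Under (O) we can take the $P_j$ to be all the diagonal projections.

**Lemma 3.1** *One can realize the criteria together with independent $\mathcal N_d(0,I)$ vectors $z_i$, independent of $L$, so that for all $j\supset j_*$,*

$$\frac{IC_r(j_*)-IC_r(j)}n=d_j(A-b)+B\operatorname{tr}(P_jM)+o_p(1),\qquad M=\sum_{i=1}^pw_iz_iz_i'.\tag{12}$$

*This holds conditionally on $L$, uniformly in $L$.*

**Proof.** The frame $E_0S_{j_*}^{-1/2}$ is uniformly distributed and independent of $S_{j_*}$. After a common rotation we may therefore write

$$S_j=L^{1/2}(I-VP_jV')L^{1/2},$$

where $V$ is a $p\times d$ corner of a Haar orthogonal matrix of order $N$, independent of $L$. Realize $V$ as the first $p$ rows $v_i'$ of $Z(Z'Z)^{-1/2}$, where $Z=(z_1,\dots,z_N)'$. For numbers $|\gamma_i|\le1$, Chebyshev's inequality gives

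$$V'\operatorname{diag}(\gamma_i)V=\Big(N^{-1}\sum_i\gamma_i\Big)I_d+O_p(N^{-1/2}).\tag{13}$$

*The effect of the regressors at a fixed ridge.* Write $VP_jV'=V_jV_j'$, where $V_j$ is $V$ times an orthonormal basis of the range of $P_j$. Put $G_j=I-V_j'\operatorname{diag}(1-\rho_i)V_j$. The determinant identity for a low rank update, and its derivative in $\log\lambda$, give

$$\log|S_j+\hat\lambda I|-\log|L+\hat\lambda I|=\log|G_j|,$$

$$\hat\lambda\operatorname{tr}(S_j+\hat\lambda I)^{-1}-\hat\lambda\operatorname{tr}(L+\hat\lambda I)^{-1}=\operatorname{tr}[G_j^{-1}V_j'\operatorname{diag}\{\rho_i(1-\rho_i)\}V_j].$$

Since $1-x\ge1-p/N$ is bounded away from zero, (13) yields

$$g(L,\hat\lambda)-g(S_j,\hat\lambda)=d_jA+o_p(1).\tag{14}$$

*The change of the ridge.* Put $\varepsilon_j=\log(\hat\lambda/\hat\lambda_j)\ge0$. Expanding $\operatorname{tr}_rS_j$ in principal minors gives

$$e^{-r\varepsilon_j}=\sum_T\omega_T\,|I_r-(VP_jV')_{TT}|.$$

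Let $\xi_T=\sum_{i\in T}v_i'P_jv_i$. The eigenvalues of $(VP_jV')_{TT}$ lie in $[0,1]$ and sum to $\xi_T$, so the determinant lies between $1-\xi_T$ and $1-\xi_T+\xi_T^2/2$. Each entry of $V$ has fourth moment at most $3/N^2$, whence $E\xi_T^2\le3(rd/N)^2$. It follows that

$$N\varepsilon_j=N\sum_iw_iv_i'P_jv_i+O_p(r/N)=\operatorname{tr}(P_jM)+o_p(1).\tag{15}$$

The last step uses $Z'Z/N\to I$ and $E[M\mid L]=I$.

*The effect of that change.* By the rank bound, $\dot g(S_j,\hat\lambda)/N=B+o(1)$. Taylor's formula, (10) and (15) now give

$$g(S_j,\hat\lambda)-g(S_j,\hat\lambda_j)=B\operatorname{tr}(P_jM)+o_p(1).$$

Adding (14) and subtracting the penalty difference proves (12). ∎

The next lemma locates $(x,y)$. Its proof is the leave-one-out argument for the Marchenko–Pastur equation (see Silverstein and Bai, 1995), arranged to be uniform in $\Sigma$.

**Lemma 3.2** *Put $h=1-x$, $\theta_i=\sigma_ih/(\mu+\sigma_ih)$ and $u=N^{-1}\sum_i\theta_i(1-\theta_i)$. Then*

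$$x=\frac1N\sum_i\theta_i+o_p(1),\qquad y=\frac{uh}{u+h}+o_p(1).\tag{16}$$

*Consequently, $(x,y)$ is within $o_p(1)$ of $\mathcal D=\{0\le x\le c,\ 0\le y\le\bar y(x)\}$.*

**Proof.** We may take $\Sigma$ diagonal. The principal minor of $S_{j_*}$ indexed by $T$ is distributed as $\prod_{i\in T}\sigma_i$ times a product of independent variables $\chi^2_N,\dots,\chi^2_{N-r+1}$. Its squared coefficient of variation is $O(r/N)$. By Minkowski's inequality, the same bound holds for the sum of these minors. Thus $\hat\lambda/(N\mu)=1+o_p(1)$. Since $|\dot x|,|\dot y|\le1$, it suffices to prove (16) at the nonrandom ridge $\lambda=N\mu$.

Write $E_0E_0'=\sum_i\sigma_i\zeta_i\zeta_i'$ with independent $\zeta_i\sim\mathcal N_N(0,I)$. For $H=\lambda(E_0E_0'+\lambda I)^{-1}$ we have $h=\operatorname{tr}H/N$ and $y=\operatorname{tr}(H-H^2)/N$. Define $H_i$ in the same way with the $i$-th summand deleted, and put

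$$h_i=\zeta_i'H_i\zeta_i/N,\qquad y_i=\dot h_i=\zeta_i'(H_i-H_i^2)\zeta_i/N.$$

Independence of $\zeta_i$ and $H_i$, together with the rank bound, gives $E|h_i-h|+E|y_i-y|=O(N^{-1/2})$.

Let $\hat\theta_i=N\sigma_ih_i/(\lambda+N\sigma_ih_i)$. The Sherman–Morrison formula gives the first identity below. Differentiating it and using $\dot x=-y$ gives the second:

$$x=\frac1N\sum_i\hat\theta_i,\qquad y=\frac1N\sum_i\hat\theta_i(1-\hat\theta_i)\Big(1-\frac{y_i}{h_i}\Big).$$

Since $0\le y_i\le h_i$, we have

$$|\hat\theta_i-\theta_i|\le\frac{|h_i-h|}h,\qquad\Big|\frac{y_i}{h_i}-\frac yh\Big|\le\frac{|y_i-y|+|h_i-h|}h.$$

As $h\ge1-p/N$, we obtain the first part of (16) and $y=u(1-y/h)+o_p(1)$. The latter is equivalent to the second part.

Finally, $x\le p/N$, and the Cauchy–Schwarz inequality gives $u\le x(1-x/c)+o_p(1)$. The function $uh/(u+h)$ increases in $u$ and equals $\bar y(x)$ at $u=x(1-x/c)$. ∎

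We now regard $A$ and $B$ as functions on $\mathcal D_0=\{0\le x\le c,\ 0\le y\le x(1-x/c)\}$, which contains $\mathcal D$.

**Lemma 3.3** *There is an $\eta>0$ such that, on $\mathcal D_0$,*

$$(c-x)^2/c\le B\le(1+|\kappa|)(c-x),\qquad A+2B\le b-\eta.\tag{17}$$

*Moreover, $A+t_*B\le b$ on $\mathcal D$. If $\kappa\le1$, then $t_*=t_0$, attained at $x_*=0$. If $\kappa>1$, then $2<t_*<t_0$ and $0<x_*<c$.*

**Proof.** The bounds on $B$ follow from $\kappa\ge-1$ and $y\le x(c-x)/c$. At $x=c$ we have $B=0$ and $A=-\log(1-c)=\frac12\log(1+b)<b/2$.

Suppose that $\kappa\le1$. Since $\kappa y\le x$ and $t_0>1/(1-c)$,

$$\begin{aligned}A+t_0B-b&=-\log(1-x)-t_0x+\kappa y\Big(t_0-\frac1{1-x}\Big)\\&\le-\log(1-x)-\frac x{1-x}\le0,\end{aligned}\tag{18}$$

with equality at $x=0$. Hence $t_*=t_0$. As $t_0>2$, we have $A+2B<b$ everywhere on $\mathcal D_0$, and compactness gives $\eta$.

Suppose that $\kappa>1$. Then $\kappa=b-1$ and $(1-c)^2<1/3$, so $2c<2b/3$. Write

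$$A+2B=\{-\log(1-x)+2(c-x)\}+\kappa y\,\frac{1-2x}{1-x}.$$

The term in braces is convex and is below $2b/3$ at both endpoints. The other term is at most $\kappa/8<b/8$, because $y\le x(1-x)$. This proves (17) and $t_*>2$.

For $x<c$, the ratio $(b-A)/B$ is a weighted average of its value at $y=0$ and of $1/(1-x)$, with weights $c-x$ and $\kappa y$. The first value is at least $t_0$, by (18) with $y=0$. The second is less than $t_0$. The ratio thus decreases in $y$, and its infimum over $\mathcal D$ is (8).

The quotient in (8) tends to infinity as $x\to c$. Near zero it equals

$$\frac{b+(\kappa-1)x}{c+(\kappa-1)x}+O(x^2),$$

which is below $t_0$ for small $x>0$. The minimum is therefore interior, and $t_*<t_0$. ∎

By Lemma 3.2, we may replace $(x,y)$ in (12) by an $L$-measurable point of $\mathcal D$ at the cost of another $o_p(1)$. We do so below whenever $d$ is fixed.

### 3.2 Proofs of Theorems 2.1 and 2.4

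Given $L$, the variable $\operatorname{tr}(P_jM)$ has mean $d_j$ and variance $2d_j\sum_iw_i^2$. Since $A+B\le b-\eta$, (12) shows that

$$B^2\sum_iw_i^2=o_p(1)\quad\Longrightarrow\quad\alpha_n(\Sigma)\to0.\tag{19}$$

*Theorem 2.1 (i).* Here $w_i=l_i/\operatorname{tr}L$, and $\operatorname{tr}L/(N\operatorname{tr}\Sigma)\to1$ in probability. By passing to subsequences, we may suppose that both factors in (5) converge. From (16),

$$c-x=\frac1N\sum_i\frac{\mu}{\mu+\sigma_ih}+o_p(1).$$

Each summand lies between $\mu/(\mu+\sigma_i)$ and $h^{-1}\mu/(\mu+\sigma_i)$.

If the second factor in (5) tends to zero, then $B=o_p(1)$ by (17). If the first factor tends to zero, then $\sum_iw_i^2=o_p(1)$, because

$$E\operatorname{tr}L^2=N(N+1)\operatorname{tr}\Sigma^2+N(\operatorname{tr}\Sigma)^2.$$

In both cases (19) applies.

Suppose that both limits are positive. By (17), $B$ is bounded away from zero with probability tending to one. The same holds for $w_1$, since $l_1$ is at least a variable distributed as $\sigma_1\chi^2_N$. Now $A$ is bounded, and $\operatorname{tr}(P_jM)\ge w_1z_1'P_jz_1$, where $z_1'P_jz_1\sim\chi^2_{d_j}$ is independent of $L$. Thus (12) gives $\liminf\alpha_n(\Sigma)>0$.

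*Theorem 2.1 (ii).* Let $j\not\supset j_*$. Write $S_j=S_{j_F}+UU'$, where $U$ has at most $K$ independent normal columns with covariance $\Sigma$ and is independent of $S_{j_F}$. Its mean satisfies $(EU)(EU)'=\beta'\widetilde X'(I-\Pi_j)\widetilde X\beta$.

Put $R=S_{j_F}+\hat\lambda_{j_F}I$. Since $\hat\lambda_j\ge\hat\lambda_{j_F}$, (10) and the rank bound give

$$g(S_j,\hat\lambda_j)\ge g(S_j,\hat\lambda_{j_F})\ge g(S_{j_F},\hat\lambda_{j_F})+\log(1+\operatorname{tr}U'R^{-1}U)-|\kappa_0|K.\tag{20}$$

Let $D=(\Sigma+\mu I)^{-1}U$ and $\delta=\operatorname{tr}U'D$. The centered part of $(\Sigma+\mu I)^{-1/2}U$ has squared Frobenius norm $O_p(p)$. Hence (6) implies that $\delta/n\to\infty$ in probability.

Jensen's inequality gives $E\hat\lambda_{j_F}\le n\mu$, so $E[\operatorname{tr}D'RD\mid U]\le n\delta$. By the Cauchy–Schwarz and Markov inequalities,

$$\operatorname{tr}U'R^{-1}U\ge\frac{\delta^2}{\operatorname{tr}D'RD}\to\infty\quad\text{in probability.}$$

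Therefore $\{IC_r(j)-IC_r(j_F)\}/n\to\infty$. By (12), $\{IC_r(j_F)-IC_r(j_*)\}/n=O_p(1)$. Thus $j$ loses to $j_*$ with probability tending to one.

*Theorem 2.4.* Part (i) follows from (19), since $\sum_iw_i^2\le1/r$ by (11).

For part (ii), the rank bound shows that $g(L,\lambda)-g(S_j,\lambda)$ has a bounded derivative in $\log\lambda$. By (15), $\log(\hat\lambda/\hat\lambda_{j_F})=O_p(1/n)$. Hence (14) also holds at $\hat\lambda_{j_F}$, and the right side of (12) becomes $d_j(A-b)+o_p(1)\le-\eta+o_p(1)$.

All these estimates are uniform in $\Sigma$. Underspecified models are excluded as above, using only the second inequality of (20) for part (ii). ∎

### 3.3 Proofs of Theorems 2.2 and 2.3

For a nonrandom probability vector $w$, let

$$\Psi(w,t)=P\{\operatorname{tr}(P_jM)>td_j\text{ for some }j\in\mathcal J,\ j\supsetneq j_*\}.$$

The diagonal entries of $M$ are independent and identically distributed. A sum of $s$ of them is distributed as $Q_{w,s}=\sum_iw_i\chi^2_{s,i}$, with independent chi-square variables on $s$ degrees of freedom.

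Under (O), the complement of the event is $\max_sM_{ss}\le t$. Under (N), it says that the random walk with steps $M_{ss}-t$ stays nonpositive for $d$ steps.

For any random walk $W_s$, the Sparre Andersen identity (Feller, 1971, Section XII.7) states that

$$\sum_{m\ge0}z^mP(W_1\le0,\dots,W_m\le0)=\exp\Big\{\sum_{s\ge1}\frac{z^s}sP(W_s\le0)\Big\},\qquad |z|<1.\tag{21}$$

Differentiation in $z$ gives the recursion for $q_m$. Thus $\Psi(w,t)$ is given by (7) with $F_s$ replaced by $P(Q_{w,s}\le st)$. Both expressions in (7) are nonincreasing in each $F_s$. For $t>2$, Lemma A.1 therefore gives

$$\Psi(w,t)\le\Psi_r(t)\quad\text{if }\max_iw_i\le1/r,\tag{22}$$

$$\Psi(w,t)\ge\Psi_r(t)\quad\text{if at most $r$ weights are nonzero.}\tag{23}$$

*Theorem 2.2: upper bound.* By Lemma 3.3, the leading term of (12) is at most

$$(b-A)\{\operatorname{tr}(P_jM)/t_*-d_j\},$$

and $b-A\ge\eta$. Fix $t\in(2,t_*)$. Outside an event of uniformly vanishing probability, overfitting then implies $\operatorname{tr}(P_jM)>td_j$ for some $j$. Conditioning on $L$ and using (11) and (22), we obtain $\sup_\Sigma\alpha_n(\Sigma)\le\Psi_r(t)+o(1)$. Now let $t\uparrow t_*$.

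*Theorem 2.2: attainment.* For the stated matrices, $p\sigma\to0$. Since $1\le\operatorname{tr}_r\Sigma\le(1+p\sigma)^r$, we have $\mu/a\to1$. Hence

$$\sigma/\mu\to\tau=\frac{x_*}{(c-x_*)(1-x_*)},$$

where $x_*=0$ in case (i). The first equation of (16) becomes

$$x=\frac{c\tau(1-x)}{1+\tau(1-x)}+o_p(1).$$

The fraction is nonincreasing in $x$ and equals $x_*$ at $x=x_*$. Thus $x\to x_*$ in probability. The second equation of (16) then gives $y\to\bar y(x_*)$, so that $(b-A)/B\to t_*$ and $B$ has a positive limit.

Interlacing with the leading $r\times r$ block of $S_{j_*}$ gives $l_r\ge N\{1+o_p(1)\}$. The sum $\sum_{i>r}l_i$ is at most the trace of the other diagonal block, which is $O_p(Np\sigma)$. Therefore

$$\omega_{\{1,\dots,r\}}\ge\Big(1+\sum_{i>r}l_i/l_r\Big)^{-r}\to1,$$

and $M=r^{-1}\sum_{i\le r}z_iz_i'+o_p(1)$. By (12), $\alpha_n(\Sigma)\to\Psi_r(t_*)$.

*Theorem 2.2: growing $d$.* Let $nD_s$ be the decrease of $IC_r$ when the $s$-th redundant regressor is added. Let $\mathcal F_s$ be generated by the residual matrices from $j_*$ up to that step. The rows of $E_0$ already removed are independent of the remaining rows. Given $\mathcal F_{s-1}$, the variable $D_s$ therefore has the representation of Lemma 3.1, with $d=1$ and with $N-s+1$ in place of $N$.

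That proof applies uniformly in $s\le d=o(n)$. Indeed, $p/(N-s+1)\to c$, $\kappa_k\to\kappa$ and $p|\kappa_{k+1}-\kappa_k|\to0$ uniformly, and the penalty increments divided by $n$ tend uniformly to $b$.

In this representation $V$ is a vector. Both $G_j$ and $e^{-r\varepsilon_j}=1-r\sum_iw_iv_i^2$ are at least $1-V'V$. By (10) and the rank bound,

$$|D_s|\le C\,\frac{1+N\sum_iw_iv_i^2}{1-V'V}.$$

The denominator is a beta variable with both parameters of order $n$, and the numerator has bounded fourth moment. The conditional second moment of $D_s$ is thus bounded, and we may take conditional expectations in (12).

By the Cauchy–Schwarz inequality, $(x,y)$ is always within $o(1)$ of $\mathcal D_0$. Hence (17) gives $E[D_s\mid\mathcal F_{s-1}]\le-\eta/2$ for large $n$. The Hájek–Rényi inequality for martingales yields

$$P\Big\{\sum_{i\le s}D_i\ge0\text{ for some }m<s\le d\Big\}\le C'/m,$$

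uniformly in $\Sigma$. Apply the result for $d=m$ and let $m\to\infty$. Multiplying (21) by $1-z$ and letting $z\uparrow1$ identifies $\lim q_m$. ∎

*Theorem 2.3 (i).* Fix $n$, take $\Sigma=\operatorname{diag}(1,\epsilon I)$, and let $\epsilon\to0$ with the standardized errors held fixed. Then $S_j\to\operatorname{diag}(s_j,0)$ for $j\supset j_*$. Continuity and homogeneity give

$$\Phi_n(S_{j_*})-\Phi_n(S_j)\to p\log(s_{j_*}/s_j).$$

Fatou's lemma proves the claim.

*Theorem 2.3 (ii).* For positive definite $r\times r$ matrices $S$, put

$$\phi_n(S)=p^{-1}\{\Phi_n(\operatorname{diag}(S,0))-\Phi_n(\operatorname{diag}(I_r,0))\}.$$

This function is concave. For $r=1$ no assumption is needed, since it is the logarithm.

As $\phi_n(tS)\to\infty$ when $t\to\infty$, every supergradient of $\phi_n$ is nonnegative definite. Thus $\phi_n$ is monotone, and $\phi_n(S)$ lies between the logarithms of the extreme eigenvalues of $S$.

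Every subsequence consequently has a further subsequence converging locally uniformly to a concave function $\phi$. This function is differentiable at some $\Sigma_0>0$, with gradient $G\ge0$. Supergradients of $\phi_n$ at points tending to $\Sigma_0$ tend to $G$. These facts are Theorems 10.9, 25.5 and 24.5 of Rockafellar (1970). Homogeneity gives $\operatorname{tr}G\Sigma_0=1$.

As in part (i), $\sup_\Sigma\alpha_n(\Sigma)$ is at least the probability of strict overfitting under $\operatorname{diag}(\Sigma_0,0)$. Under this covariance matrix, the leading blocks of $S_j/N$ tend to $\Sigma_0$, and $S_{j_*}-S_j=O_p(1)$. Bound the increment of $\phi_n$ by the supergradients at its two endpoints. This gives, jointly in $j$,

$$\Phi_n(S_{j_*})-\Phi_n(S_j)=c\operatorname{tr}(P_jM)+o_p(1),$$

where the weights in $M$ are the $r$ eigenvalues of $\Sigma_0^{1/2}G\Sigma_0^{1/2}$. The probability of strict overfitting tends to $\Psi(w,b/c)$, which is at least $\Psi_r(t_0)$ by (23).

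Finally, $(\operatorname{tr}_rS)^{1/r}$ is concave on nonnegative definite matrices (Marcus and Lopes, 1957), and it is positive at rank $r$ or more. Hence $\log|S+a(\operatorname{tr}_rS)^{1/r}I|$ is concave and defines a criterion stable at rank $r$. This criterion attains the bound by Theorem 2.2 (i). ∎

## 4 Numerical illustrations

### 4.1 Values of the limit

Table 1 evaluates (9) for nested candidates, with $\kappa_k$ as in (3). All entries fall under case (i) of Theorem 2.2. They are values of the limiting formula and involve no simulation. The case $d=3$ corresponds to $K=7$ and $k_*=4$, as in Table 1 of Srivastava and Kubokawa (2010).

Table 1: Limits of the largest overfitting probability

| $c$ | $t_*$ | $AIC_\lambda$, $d=1$ | $AIC_\lambda$, $d=3$ | $IC_2$, $d=1$ | $IC_4$, $d=1$ |
|---|---|---|---|---|---|
| 0.1 | 2.35 | 0.126 | 0.184 | 0.096 | 0.052 |
| 0.2 | 2.81 | 0.094 | 0.129 | 0.060 | 0.024 |
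| 0.3 | 3.47 | 0.063 | 0.080 | 0.031 | 0.008 |
| 0.4 | 4.44 | 0.035 | 0.041 | 0.012 | 0.001 |

For $AIC_0$ and for the criteria of Theorem 2.4, the corresponding limits are zero.

### 4.2 The land price data

Eigenvalues far below the ridge occur in the application of Srivastava and Kubokawa. For a model whose residual matrix has eigenvalues $l_i$, (2) gives

$$AIC_\lambda-AIC_0=n\sum_i\Big\{\log\Big(1+\frac{\hat\lambda}{l_i}\Big)+\frac{\kappa_k\hat\lambda}{l_i+\hat\lambda}\Big\}.$$

Their Table 4 gives a difference of $2566$ for the full model, where $n=47$, $p=15$ and $\kappa_7\approx0.11$. The geometric mean of $1+\hat\lambda/l_i$ therefore exceeds $30$. This does not show that their selected model is too large. It does show that the ridge is far from a small perturbation in those data.

## 5 Concluding remarks

In large dimensions, $AIC_0$ avoids overfitting because the gain from a redundant regressor is averaged over $p$ directions. A ridge proportional to each candidate's own trace can place a fixed share of this gain on one direction. Theorem 2.1 says when this happens, and Theorem 2.2 gives its largest effect. By Theorem 2.3, every criterion with the same penalty that is stable at rank one has this weakness. The simplest remedy is to compute the ridge once from the full model, as Srivastava and Kubokawa already do in their $C_p$-type statistic.

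The proofs use normality. Theorems 2.1 and 2.4 allow any design, but the exact constant is established only under (N) or (O). We do not know whether (22) extends to all subsets of a general design, or whether concavity can be dropped from Theorem 2.3 when $r\ge2$.

## A Appendix

**Lemma A.1** *Let $w$ be a finite probability vector, let $r$ and $s$ be positive integers, and let $z>s+1$.*

(i) *If $\max_iw_i\le1/r$, then $P(Q_{w,s}>z)\le P(\chi^2_{rs}>rz)$.*

(ii) *If at most $r$ weights are nonzero, then $P(Q_{w,s}>z)\ge P(\chi^2_{rs}>rz)$.*

Part (ii), and part (i) for $r=1$, are due to Roosta-Khorasani, Székely and Ascher (2015). They consider convex combinations of a given number of independent gamma variables with common shape $\alpha$ and rate $\gamma$. Beyond $(2\alpha+1)/(2\gamma)$, they show that the upper tail is smallest for equal weights and largest for a single weight. Here $\alpha=s/2$ and $\gamma=1/2$.

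We prove (i) by the weight transfer method of Bock, Diaconis, Huffer and Perlman (1987) and Székely and Bakirov (2003). Related comparisons for bounded weights appear in Hallman (2024).

**Proof of (i).** We first bound a mode. Let $W=\sum_iv_i\chi^2_{\nu_i}$, with independent summands, $v_i>0$ and $\nu=\sum_i\nu_i\ge6$. Its density $f$ is continuously differentiable. It is also unimodal, because every self-decomposable law is unimodal (Yamazato, 1978).

Let $f_i$ be the density of $W+v_i\chi^2_2$, with the last variable independent of $W$. Laplace transforms give

$$zf(z)=\sum_i\nu_iv_if_i(z),\qquad f=f_i+2v_if_i'.$$

Hence $f+zf'=\frac12\sum_i\nu_i(f-f_i)$. At a mode $z_0$, put $\gamma_i=f_i(z_0)/f(z_0)$. Then

$$z_0=\sum_i\nu_iv_i\gamma_i,\qquad\sum_i\nu_i\gamma_i=\nu-2.$$

By unimodality, $\gamma_i=Ef(z_0-v_i\chi^2_2)/f(z_0)$ is nonincreasing in $v_i$. Chebyshev's sum inequality therefore gives

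$$z_0\le(1-2/\nu)\,EW.\tag{24}$$

Now suppose that $w$ has $m$ positive entries, not all equal to $1/r$. At least two entries lie strictly between $0$ and $1/r$, since the sum of such entries is a multiple of $1/r$. Label the two smallest positive entries $w_1\ge w_2$. Both are below $1/r$, and $w_1+w_2\le2/m$.

Another Laplace transform calculation gives

$$\Big(\frac{\partial}{\partial w_1}-\frac{\partial}{\partial w_2}\Big)P(Q_{w,s}>z)=-2s(w_1-w_2)f'(z).$$

Here $f$ is the density of $Q_{w,s}+w_1\chi^2_2+w_2\tilde\chi^2_2$, with independent summands. This sum has $\nu=ms+4$ and mean at most $s+4/m$. By (24), its mode is at most $s+2/m\le s+1$, so $f'(z)\le0$.

Move weight from $w_2$ to $w_1$ until $w_2=0$ or $w_1=1/r$. Their sum is unchanged, so the tail probability does not decrease along the way. Each such move reduces the number of entries in $(0,1/r)$. After finitely many moves, exactly $r$ entries equal $1/r$ and the rest vanish. ∎
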